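# ϵ-Strong and ϵ-Super Efficiency in Ordered Linear Spaces: An Independence Theorem in Dimension ℵ₁

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether ϵ-strong efficiency, which tests one order bounded linear functional at a time, implies ϵ-super efficiency in an ordered linear space whose cone has a base. Firstly, we show that the two notions can agree on all sets only if every linear functional is order bounded. Secondly, we prove that this condition is sufficient in countable Hamel dimension and insufficient in dimension continuum. Its sufficiency in dimension $\aleph_1$ is independent of ZFC, provided ZFC is consistent: it holds after adding $\aleph_2$ Cohen reals and fails under $\mathrm{MA}(\aleph_1)$. Finally, we obtain the same trichotomy for Krein's normality criterion in the finest locally convex topology, and for the sufficiency of a linear scalarization condition for ϵ-super efficiency in set-valued optimization.

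**Key words:** *ϵ-strong efficiency, ϵ-super efficiency, order-bound dual, scalarization, Cohen reals, Martin's axiom*

**Mathematics Subject Classification:** *90C29, 46A40, 03E35*

## 1 Introduction

Proper efficiency excludes efficient points at which the trade-offs are unbounded. Borwein and Zhuang [3] measured trade-offs by a norm and introduced super efficiency, which Zheng [13] studied in locally convex spaces. Cheng and Fu [4] introduced the weaker notion of strong efficiency, in which the trade-off is bounded for each linear functional separately. Both notions have approximate versions in ordered linear spaces without a topology. Zhou and Yang [14] studied ϵ-super efficiency there, and Zhou, Yang and Chen [15] introduced ϵ-strong efficiency, using the order-bound dual $Y^{bd}$ as the set of test functionals. The two algebraic notions are not compared in [15].

In a normed space, bounds for the individual continuous functionals give a bound for the norm by the uniform boundedness principle. The same mechanism underlies the scalarization theory of [3] and Krein's theorem that a cone is normal when its dual cone is generating [12, Section V.3]. It also underlies the bounded decomposition theorems of Andô [1] and of de Jeu and Messerschmidt [5]. These results use the Baire category theorem in a Banach space, and an ordered linear space offers no such setting. It is therefore natural to ask whether ϵ-strong efficiency still implies ϵ-super efficiency.

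For cones with a base, the implication can hold for all sets only if $Y^{bd}$ is the whole algebraic dual $Y^*$. Under this condition, Theorem 4.7 gives the following answer in terms of the Hamel dimension.

- The implication holds in all spaces of countable dimension.
- It fails in a space of dimension $\mathfrak c=2^{\aleph_0}$, for a convex set and a vectorially closed generating cone.
- Its validity in dimension $\aleph_1$ can be neither proved nor refuted in ZFC, even assuming $\mathfrak c>\aleph_1$ (if ZFC is consistent).

The countable case is close to the theorem of Kakutani and Klee [10] on the finite topology. The main contribution is the uncountable case, for which we know of no earlier result of this kind. Our counterexample in dimension $\mathfrak c$ adapts the support arguments for function spaces that go back to Hewitt [9]. The counterexample in dimension $\aleph_1$ uses ladder system uniformization, a tool from Whitehead's problem [6, 8]. Cohen reals were used before to pass from individual to simultaneous separation by Dow, Tall and Weiss [7], and to destroy the Whitehead property by Bergfalk, Lambie-Hanson and Šaroch [2].

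Section 2 fixes the notation. Section 3 reduces the question to a uniform boundedness statement, and Section 4 determines how that statement depends on the dimension. Section 5 applies the results to the scalarization of set-valued optimization problems.

## 2 Preliminaries

All linear spaces are real, and $\dim$ denotes the Hamel dimension. We write $\mathbb R^{(I)}$ for the space of finitely supported families, $e_i$ for its unit vectors, $|x|=(|x_i|)_{i\in I}$ and $\|x\|_1=\sum_i|x_i|$. Its algebraic dual is identified with $\mathbb R^I$. Every seminorm $p$ on $\mathbb R^{(I)}$ satisfies
$$p(x)\le\sum_i p(e_i)|x_i|. \tag{2.1}$$

Let $\mathcal U$ be the family of balanced, absorbent and convex subsets of a linear space $Y$. For $K\subseteq Y$, put $\operatorname{cone}(K)=\{tk\mid t\ge0,\ k\in K\}$. The vector closure $\operatorname{vcl}(K)$ consists of the points $y$ for which there are $y'\in Y$ and positive numbers $t_n\to0$ with $y+t_ny'\in K$.

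**Definition 2.1** ([15]). A convex set $B$ is a base of a convex cone $C$ iff $C=\operatorname{cone}(B)$ and $0\notin B+V$ for some $V\in\mathcal U$.

Throughout, an *ordered linear space* is a linear space $Y$ with a nontrivial pointed convex cone $C$ that has a base $B$. Order intervals are $[a,b]=(a+C)\cap(b-C)$. We put
$$C^+=\{f\in Y^*\mid f\ge0\text{ on }C\},\qquad B^{st}=\{f\in Y^*\mid \inf f(B)>0\},$$
and $Y^{bd}$ is the space of functionals that are bounded on every order interval. Thus $B^{st}\subseteq C^+\subseteq Y^{bd}$.

**Remark 2.2.** Separating $0$ from $B+V$ gives $f\ne0$ with $\inf f(B)\ge\sup f(V)>0$. Hence we can fix $\varphi\in Y^*$ with $\varphi\ge1$ on $B$. Conversely, if a functional $\varphi$ is positive on $C\setminus\{0\}$, then $\{c\in C\mid\varphi(c)=1\}$ is a base of $C$.

**Definition 2.3.** Let $\bar y\in K\subseteq Y$, $\epsilon\in C$ and $\tilde D=\operatorname{vcl}(\operatorname{cone}(K+\epsilon-\bar y))$.

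(i) ([15]) The point $\bar y$ is ϵ-strongly efficient, written $\bar y\in\epsilon\text{-GE}(K,B)$, iff for each $f\in Y^{bd}$ there are $U,V\in\mathcal U$ such that $f$ is bounded on $\tilde D\cap(U-\operatorname{cone}(V+B))$.

(ii) (cf. [3, 13, 14]) The point $\bar y$ is ϵ-super efficient, written $\bar y\in\epsilon\text{-SE}(K,C)$, iff for each $V\in\mathcal U$ there is $U\in\mathcal U$ with $\tilde D\cap(U-C)\subseteq V$.

**Definition 2.4.** A seminorm $q$ on $Y$ is *controlled on* $D\subseteq Y$ iff there is a seminorm $p$ on $Y$ with
$$q(d)\le p(d+c),\quad\forall d\in D,\ \forall c\in C. \tag{2.2}$$
A functional $f$ is controlled on $D$ iff $|f|$ is. The cone $C$ is *normal* iff every seminorm is controlled on $C$.

This is the usual normality of $C$ for the finest locally convex topology. By homogeneity and by continuity along lines, (2.2) passes from $D$ to $\operatorname{vcl}(\operatorname{cone}(D))$.

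For set theory we follow Kunen [11], and we use the Δ-system lemma and Fodor's pressing down lemma freely. The axiom $\mathrm{MA}(\aleph_1)$ says that, in a partial order with the countable chain condition, any $\aleph_1$ dense sets are met by one filter. It is consistent relative to ZFC and implies $\mathfrak c>\aleph_1$. Let $\operatorname{Fn}(I,2)$ be the set of finite partial functions from $I$ to $\{0,1\}$, ordered by reverse inclusion.

**Lemma 2.5** ([11, Chapters VII and VIII]). *Let $M$ be a countable transitive model of ZFC, $\lambda$ an infinite cardinal of $M$, and $g:\lambda\to\{0,1\}$ generic for $\operatorname{Fn}(\lambda,2)$ over $M$.*

(i) *Cardinals are preserved. If $\lambda^{\aleph_0}=\lambda$ in $M$, then $\mathfrak c=\lambda$ in $M[g]$.*

(ii) *If $I\in M$ and $I\subseteq\lambda$, then $g|I$ is generic over $M$, and $M[g]$ is a generic extension of $M[g|I]$ by $\operatorname{Fn}(\lambda\setminus I,2)$.*

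(iii) *If $S\in M$ is infinite, then every subset of $S$ in $M[g]$ belongs to $M[g|I]$ for some $I\in M$ with $I\subseteq\lambda$ and $|I|\le|S|$.*

## 3 ϵ-Strongly and ϵ-Super Efficient Points

We begin by writing both notions in the same form.

**Proposition 3.1.** *Let $\bar y\in K\subseteq Y$, $\epsilon\in C$ and $D=K+\epsilon-\bar y$.*

(i) *$\bar y\in\epsilon\text{-GE}(K,B)$ iff every $f\in Y^{bd}$ is controlled on $D$.*

(ii) *$\bar y\in\epsilon\text{-SE}(K,C)$ iff every seminorm is controlled on $D$.*

*Proof.* Suppose that a seminorm $q$ is at most $m$ on $\tilde D\cap(U-C)$, and let $p_U$ be the Minkowski functional of $U\in\mathcal U$. If $d\in D$, $c\in C$ and $t>p_U(d+c)$, then $d/t\in\tilde D\cap(U-C)$. Hence $q(d)\le m\,p_U(d+c)$. This gives the necessity in (i), because $C\subseteq\operatorname{cone}(V+B)$. It also gives the necessity in (ii), by taking $V=\{q\le1\}$.

For the sufficiency in (ii), let $V\in\mathcal U$ and choose $p$ satisfying (2.2) for $q=p_V$. With $U=\{p<1\}$, every $d\in\tilde D\cap(U-C)$ satisfies $p_V(d)<1$, so $d\in V$.

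For the sufficiency in (i), let $f\in Y^{bd}$. Since $\varphi\in Y^{bd}$, there is a seminorm $p\ge|\varphi|$ that satisfies (2.2) for both $|f|$ and $|\varphi|$. Put $U=V=\{p\le1/4\}$. Let $d=u-t(v+b)\in\tilde D$, where $u\in U$, $v\in V$, $b\in B$ and $t\ge0$. Then $p(d+tb)\le(1+t)/4$, and so
$$t\le\varphi(tb)=\varphi(d+tb)-\varphi(d)\le2p(d+tb)\le(1+t)/2 .$$
Thus $t\le1$ and $|f(d)|\le p(d+tb)\le1/2$. □

**Remark 3.2.** It follows that $\epsilon\text{-SE}(K,C)\subseteq\epsilon\text{-GE}(K,B)$, and that $\epsilon\text{-GE}(K,B)$ does not depend on the base $B$.

**Proposition 3.3.** *If $Y^{bd}\ne Y^*$, then for every $\epsilon\in C$ there is a convex set $K$ with $\epsilon\text{-GE}(K,B)\ne\epsilon\text{-SE}(K,C)$.*

*Proof.* After translating an order interval, we find $f_0\in Y^*$ and $a\in C\setminus\{0\}$ such that $f_0$ is unbounded on $[a,2a]$. Let $K$ be the convex hull of $\{\epsilon\}\cup[a,2a]$ and let $\bar y=\epsilon$, so that $K+\epsilon-\bar y=K$.

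We have $\varphi\ge\varphi(a)>0$ on $[a,2a]$, and $\varphi(\epsilon)>0$ unless $\epsilon=0$. Hence each $f\in Y^{bd}$ satisfies $|f|\le m\varphi$ on $K$ for some $m\ge0$. Therefore $|f(d)|\le m\varphi(d+c)$ for $d\in K$ and $c\in C$, and $\bar y\in\epsilon\text{-GE}(K,B)$.

If $|f_0|$ satisfied (2.2) on $K$, the choice $c=2a-d$ would give $|f_0(d)|\le p(2a)$ for all $d\in[a,2a]$. This is impossible, so $\bar y\notin\epsilon\text{-SE}(K,C)$. □

It remains to decide whether $Y^{bd}=Y^*$ is sufficient. The next definition isolates what is needed.

**Definition 3.4.** Let $X,Z$ be linear spaces and $\Gamma\subseteq X\times Z$. A seminorm $q$ on $X$ is *$\Gamma$-dominated* iff there is a seminorm $p$ on $Z$ with $q(x)\le p(z)$ for all $(x,z)\in\Gamma$. For an infinite cardinal $\kappa$, let $\mathrm{UB}(\kappa)$ be the following statement:

> If $\dim X\le\kappa$, $\dim Z\le\kappa$, $\Gamma\subseteq X\times Z$, and $|f|$ is $\Gamma$-dominated for every $f\in X^*$, then every seminorm on $X$ is $\Gamma$-dominated.

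Seminorms extend to larger spaces by composition with a linear projection. So $X$ and $Z$ may be enlarged without affecting the hypothesis or the conclusion. Clearly, $\mathrm{UB}(\kappa)$ implies $\mathrm{UB}(\kappa')$ for infinite $\kappa'\le\kappa$.

**Theorem 3.5.** *Let $\kappa$ be an infinite cardinal.*

(i) *Suppose that $\mathrm{UB}(\kappa)$ holds and $\dim Y\le\kappa$. If every $f\in Y^*$ is controlled on a set $D\subseteq Y$, then so is every seminorm. In particular, if $Y^{bd}=Y^*$, then $\epsilon\text{-GE}(K,B)=\epsilon\text{-SE}(K,C)$ for all $K\subseteq Y$ and $\epsilon\in C$.*

(ii) *Suppose that $\mathrm{UB}(\kappa)$ fails. Then there is an ordered linear space $Y$ of dimension $\kappa$ such that*
$$\operatorname{vcl}(C)=C,\qquad Y=C-C,\qquad Y^*=Y^{bd}=C^+-C^+,$$
*the cone $C$ is not normal, and for every $\epsilon\in C$,*
$$0\in\epsilon\text{-GE}(C,B),\qquad\epsilon\text{-SE}(C,C)=\emptyset .$$

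*Proof.* (i) Apply $\mathrm{UB}(\kappa)$ to $\Gamma=\{(d,d+c)\mid d\in D,\ c\in C\}$, and use Proposition 3.1.

(ii) Let $\Gamma\subseteq\mathbb R^{(I)}\times\mathbb R^{(J)}$ and a seminorm $q$ witness the failure, with $|I|\le|J|=\kappa$. By (2.1), for each $f\in\mathbb R^I$ there is a nonnegative $w^f\in\mathbb R^J$ with $|f(x)|\le w^f(|z|)$ for all $(x,z)\in\Gamma$. Write $|f|_\circ=(|f_i|)_{i\in I}$ for the coordinatewise modulus of a functional. Put $Y=\mathbb R^{(I)}\times\mathbb R^{(J)}\times\mathbb R^{(I)}$ and
$$C=\{(x,u,v)\mid u\ge0,\ v\ge0,\ |f(x)|\le w^f(u)+|f|_\circ(v)\ \ \forall f\in\mathbb R^I\}.$$

This convex cone is an intersection of closed half-spaces, so $\operatorname{vcl}(C)=C$. It contains the vectors $(0,e_j,0)$, $(0,0,e_i)$ and $(e_i,0,e_i)$, which span $Y$. The functional $\varphi(x,u,v)=\sum_ju_j+\sum_iv_i$ is positive on $C\setminus\{0\}$, because $u=0$ and $v=0$ force $x=0$. Thus $C$ is pointed and has a base $B$.

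Given $\ell=(f,a,b)\in Y^*$, put $h=(0,\ w^f+|a|_\circ,\ |f|_\circ+|b|_\circ)$. Then $|\ell|\le h$ on $C$. Hence $\ell=h-(h-\ell)\in C^+-C^+\subseteq Y^{bd}$, and $|\ell(d)|\le h(d+c)$ for all $c,d\in C$. As $C+\epsilon\subseteq C$, Proposition 3.1 gives $0\in\epsilon\text{-GE}(C,B)$.

Suppose that the seminorm $(x,u,v)\mapsto q(x)$ satisfies (2.2) on $C$ with some $p$. For $(x,z)\in\Gamma$, both $(x,|z|,0)$ and $(-x,|z|,0)$ belong to $C$. Therefore
$$q(x)\le p(0,2|z|,0)\le2\sum_jp(0,e_j,0)|z_j| .$$
This makes $q$ $\Gamma$-dominated, a contradiction. So $C$ is not normal.

Finally, for $\bar y,c\in C$ and $t>0$ we have $c+t(\epsilon-\bar y)=t(c/t+\epsilon-\bar y)$. Hence $C\subseteq\operatorname{vcl}(\operatorname{cone}(C+\epsilon-\bar y))$. By Proposition 3.1, an ϵ-super efficient point $\bar y$ of $C$ would make $C$ normal. Thus $\epsilon\text{-SE}(C,C)=\emptyset$. □

## 4 Dependence on the Dimension

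We first treat countable dimension by a box construction of the kind used for the finite topology [10].

**Theorem 4.1.** *$\mathrm{UB}(\aleph_0)$ holds.*

*Proof.* We may take $Z=\mathbb R^{(\mathbb N)}=\bigcup_n\mathbb R^n$. For $f\in X^*$, choose a seminorm $p_f$ with $|f(x)|\le p_f(z)$ on $\Gamma$. Let $q$ be a seminorm on $X$, and put
$$S=\{z\in Z\mid\exists x\in X:\ q(x)\ge1\text{ and }|f(x)|\le p_f(z)\ \forall f\in X^*\}.$$
Clearly, $0\notin S$.

We claim that $S\cap\mathbb R^n$ is closed. Let $z^k\to z$ in $\mathbb R^n$, and let $x^k$ witness $z^k\in S$. Every $f\in X^*$ is bounded on $\{x^k\}$. These vectors span a finite-dimensional subspace, since otherwise some functional would be unbounded on a linearly independent subsequence. They are bounded in that subspace, and the limit of a convergent subsequence witnesses $z\in S$.

By compactness, we can now choose $r_1,r_2,\ldots>0$ successively so that each box $\prod_{k\le n}[-r_k,r_k]$ misses $S$. Then the norm $p(z)=\max_k|z_k|/r_k$ exceeds $1$ on $S$. If $(x,z)\in\Gamma$ and $q(x)>0$, then $z/q(x)\in S$. Hence $q(x)\le p(z)$ on $\Gamma$. □

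The counterexample in dimension $\mathfrak c$ rests on the following variant of a classical support argument (cf. [9]).

**Lemma 4.2.** *Let $L$ be the space of all real-valued Borel functions on a separable metric space $T$. Let $\rho$ be a seminorm on $L$ such that $|g|\le|h|$ implies $\rho(g)\le\rho(h)$. Then there is a finite set $T_0\subseteq T$ such that $\rho(g)=0$ whenever $g$ vanishes on $T_0$.*

*Proof.* Call a Borel set *negligible* if $\rho(g)=0$ for every $g\in L$ vanishing outside it. Borel subsets of negligible sets are negligible. Let $A_1,A_2,\ldots$ be disjoint negligible sets, and let $g\in L$ vanish outside their union. The function $h=\sum_kk|g|1_{A_k}$ belongs to $L$, and
$$|g|\le\sum_{k<n}|g|1_{A_k}+h/n .$$
So $\rho(g)\le\rho(h)/n$ for all $n$. Consequently, countable unions of negligible sets are negligible. By second countability, the union $O$ of all negligible open sets is negligible.

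It remains to show that $T_0=T\setminus O$ is finite. Otherwise there are pairwise disjoint open sets $O_1,O_2,\ldots$, each meeting $T_0$. None of them is negligible, so there are $g_n\in L$ vanishing outside $O_n$ with $\rho(g_n)\ge n$. Then $g=\sum_n|g_n|\in L$ satisfies $\rho(g)\ge n$ for all $n$, which is impossible. □

**Theorem 4.3.** *$\mathrm{UB}(\mathfrak c)$ fails.*

*Proof.* Let $X=\mathbb R^{(\mathbb N)}$, and give $T=X^*=\mathbb R^{\mathbb N}$ the product topology. Let $L$ be as in Lemma 4.2, and let $H$ be the set of nonnegative functions in $L$. Then $Z=\mathbb R^{(H)}$ has dimension $\mathfrak c$. For $z\in Z$, write $\hat z=\sum_{h\in H}z_hh\in L$. Put
$$\Gamma=\{(x,z)\in X\times Z\mid z\ge0,\ |f(x)|\le\hat z(f)\ \ \forall f\in T\}.$$
For each $f\in X^*$, the seminorm $z\mapsto|\hat z(f)|$ shows that $|f|$ is $\Gamma$-dominated.

Suppose that $\|x\|_1\le p(z)$ on $\Gamma$ for some seminorm $p$. Define
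$$\rho(g)=\inf\{p(z)\mid z\ge0,\ |g|\le\hat z\},\quad g\in L .$$
This is finite, since $z=e_{|g|}$ is admissible, and it is a seminorm satisfying the hypothesis of Lemma 4.2. For $x\in X$, the function $g_x(f)=f(x)$ is continuous on $T$, and $\rho(g_x)\ge\|x\|_1$. However, some $x\ne0$ is annihilated by the finitely many functionals in $T_0$, and then $\rho(g_x)=0$. This is a contradiction. □

We turn to the cardinals between $\aleph_0$ and $\mathfrak c$. Let $\Lambda$ be the set of nonzero countable limit ordinals. For each $\delta\in\Lambda$, fix a *ladder*, that is, a strictly increasing sequence $(\eta_\delta(n))_{n\in\mathbb N}$ of ordinals with supremum $\delta$. The next lemma is the known uniformization theorem (see [6, 8]). We include the proof because countably many colours are needed.

**Lemma 4.4.** *Assume $\mathrm{MA}(\aleph_1)$. For any functions $c_\delta:\mathbb N\to\mathbb Z$ $(\delta\in\Lambda)$, there is $g:\omega_1\to\mathbb Z$ such that, for each $\delta\in\Lambda$, we have $g(\eta_\delta(n))=c_\delta(n)$ for all but finitely many $n$.*

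*Proof.* Let $P$ consist of the finite partial functions $s$ from $\Lambda$ to $\mathbb N$ for which
$$g_s=\{(\eta_\delta(n),c_\delta(n))\mid\delta\in\operatorname{dom}s,\ n\ge s(\delta)\}$$
is a function. Order $P$ by reverse inclusion. Distinct ladders have finite intersection, so each set $\{s\mid\delta\in\operatorname{dom}s\}$ is dense. If a filter meets all these sets, the union of its functions $g_s$, extended by zero, is as required. It remains to check the countable chain condition.

By the Δ-system lemma, any uncountable subset of $P$ contains distinct conditions $r\cup t_\alpha$ $(\alpha\in\Lambda)$ with a common part $r$ and pairwise disjoint sets $\operatorname{dom}t_\alpha$. We may choose them so that all elements of $\operatorname{dom}t_\alpha$ exceed $\alpha$. Then $g_{t_\alpha}|\alpha$ is a finite subset of $\alpha\times\mathbb Z$. By Fodor's lemma, it is constant on a stationary set of indices $\alpha$.

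Choose $\beta<\alpha$ in that set with $\operatorname{dom}t_\beta\subseteq\alpha$. The domain of $g_{t_\beta}$ lies in $\alpha$, and $g_{t_\alpha}|\alpha=g_{t_\beta}|\beta$. Thus $g_{t_\alpha}$ and $g_{t_\beta}$ are compatible, and $r\cup t_\alpha\cup t_\beta\in P$. □

**Theorem 4.5.** *Under $\mathrm{MA}(\aleph_1)$, $\mathrm{UB}(\aleph_1)$ fails.*

*Proof.* Let $X=\mathbb R^{(\Lambda\times\mathbb N)}$, $Z=\mathbb R^{(\Lambda)}$ and
$$\Gamma=\big\{\big(n(e_{\delta,n}-e_{\gamma,n}),\ e_\delta+e_\gamma\big)\ \big|\ \delta\ne\gamma,\ \eta_\delta(n)=\eta_\gamma(n)\big\}.$$
Given $f\in X^*$, apply Lemma 4.4 to $c_\delta(n)=\lfloor nf(e_{\delta,n})\rfloor$. The numbers
$$w_\delta=\sup_n|nf(e_{\delta,n})-g(\eta_\delta(n))|$$
are finite. If $\eta_\delta(n)=\eta_\gamma(n)$, then $|nf(e_{\delta,n})-nf(e_{\gamma,n})|\le w_\delta+w_\gamma$. So $|f(x)|\le\sum_\delta w_\delta|z_\delta|$ on $\Gamma$.

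Suppose that $\|x\|_1\le p(z)$ on $\Gamma$. For some $m\in\mathbb N$, the set $S=\{\delta\in\Lambda\mid p(e_\delta)\le m\}$ is stationary. Take $n=m+1$. By Fodor's lemma, there are distinct $\delta,\gamma\in S$ with $\eta_\delta(n)=\eta_\gamma(n)$. Then $2n\le p(e_\delta+e_\gamma)\le2m$, a contradiction. □

In the opposite direction, we show that a bound for a single generic functional can yield a bound for every seminorm. Step 3 below is a form of the familiar fact that Cohen forcing adds a whole cube of Cohen generic points.

**Theorem 4.6.** *Let $M$, $\lambda$ and $g$ be as in Lemma 2.5. In $M[g]$, the statement $\mathrm{UB}(\kappa)$ holds for every infinite cardinal $\kappa<\lambda$.*

*Proof.* Work in $M[g]$. Let $\Gamma\ne\emptyset$ satisfy the hypothesis of $\mathrm{UB}(\kappa)$, and let $q$ be a seminorm on $X$.

*Step 1: reduction to $\Gamma\in M$.* After enlarging the spaces and rescaling a basis, we have $X=Z=\mathbb R^{(\kappa)}$ and $q\le\|\cdot\|_1$. It suffices to dominate $\|\cdot\|_1$.

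For each finite $E\subseteq\kappa$, choose a countable dense subset of $\Gamma\cap(\mathbb R^E\times\mathbb R^E)$. An inequality between seminorms that holds on all these subsets holds on $\Gamma$. So we may assume $|\Gamma|\le\kappa$.

Enumerating $\Gamma$ and recording the rational cuts of the coordinates, we code $\Gamma$ by a subset of $\kappa\times\kappa\times\mathbb Q\times\{0,1\}$. By Lemma 2.5(iii), $\Gamma\in M[g|I']$ for some $I'\in M$ with $|I'|\le\kappa$. Since $|\lambda\setminus I'|=\lambda$, Lemma 2.5(ii) allows us to take $M[g|I']$ as the ground model and to reindex the remaining coordinates by $\lambda$. Thus we may assume $\Gamma\in M$.

*Step 2: the generic functional.* Apply the hypothesis to the functional $g|\kappa$. By (2.1), there is $w:\kappa\to\mathbb N$ such that
$$\Big|\sum_{i<\kappa}g(i)x_i\Big|\le\sum_{j<\kappa}w_j|z_j|,\quad\forall(x,z)\in\Gamma. \tag{4.1}$$
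Choose $I\in M$ with $\kappa\subseteq I\subseteq\lambda$, $|I|=\kappa$ and $w\in M[g|I]$. Take an $\operatorname{Fn}(I,2)$-name $\dot w$ for $w$ that is forced to be a function from $\kappa$ to $\mathbb N$. As (4.1) holds in $M[g|I]$, it is forced by some finite $s_0\subseteq g|I$. Put $E_0=\operatorname{dom}s_0$.

For $j<\kappa$, let $\mathcal D_j\in M$ be the set of conditions that decide $\dot w_j$, and let $m_j(s)$ be the value decided by $s\in\mathcal D_j$. Each $\mathcal D_j$ is dense and closed under extension. Suppose that $(x,z)\in\Gamma$, $s\supseteq s_0$, $\operatorname{supp}x\subseteq\operatorname{dom}s$, and $s\in\mathcal D_j$ for all $j\in\operatorname{supp}z$. Then $s$ decides every term in (4.1) for this pair, so
$$\Big|\sum_{i\in\operatorname{supp}x}s(i)x_i\Big|\le\sum_{j\in\operatorname{supp}z}m_j(s)|z_j|. \tag{4.2}$$

*Step 3: a generic partition.* Fix in $M$ an injection $\pi:I\to\lambda\setminus I$. The pair $(g|I,\,g\circ\pi)$ is generic over $M$ for the forcing whose conditions are pairs $(s,b)$ of $\{0,1\}$-valued functions with a common finite domain in $I$. For $k\in\{0,1\}$, put $I_k=\{i\in I\mid g(\pi(i))=k\}$.

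We claim that, for every $j<\kappa$ and $k\in\{0,1\}$, there is a finite $E_{j,k}\subseteq I$ with the following property:
$$\text{every }s:E_{j,k}\to\{0,1\}\text{ that agrees with }g\text{ on }E_{j,k}\cap I_k\text{ belongs to }\mathcal D_j. \tag{4.3}$$

Indeed, let $(s,b)$ be a condition with domain $E$, and list all functions from $E$ to $\{0,1\}$ as $r_1,\dots,r_N$. Using the density of $\mathcal D_j$, choose successively $t_1\subseteq\dots\subseteq t_N$ in $\operatorname{Fn}(I\setminus E,2)$ with $r_l\cup t_l\in\mathcal D_j$. Then $r_l\cup t_N\in\mathcal D_j$ for every $l$. Extend $s$ by $t_N$, and extend $b$ by the constant value $k$ on $\operatorname{dom}t_N$. The resulting condition forces (4.3) with $E_{j,k}=E\cup\operatorname{dom}t_N$. Such conditions are therefore dense, and the claim follows by genericity.

*Step 4: the uniform bound.* Let $W_j$ be the largest of the finitely many numbers $m_j(s)$, where $k\in\{0,1\}$ and $s$ is as in (4.3). Put $p(z)=\sum_jW_j|z_j|$.

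Fix $(x,z)\in\Gamma$ and $k\in\{0,1\}$, and set $x_i=0$ for $i\in I\setminus\kappa$. Let $h:I\to\{0,1\}$ agree with $g$ on $I_k\cup E_0$. Let $s$ be the restriction of $h$ to a finite set containing $E_0$, $\operatorname{supp}x$ and all $E_{j,k}$ with $j\in\operatorname{supp}z$. Being finite, $s$ belongs to $M$. By (4.3), $s\in\mathcal D_j$ and $m_j(s)\le W_j$ for these $j$. Hence (4.2) gives
$$\Big|\sum_ih(i)x_i\Big|\le p(z). \tag{4.4}$$

The values of $h$ on $I_{1-k}\setminus E_0$ are arbitrary. Choose them first as the indicator of $\{i\mid x_i>0\}$, and then as the indicator of $\{i\mid x_i<0\}$. Subtracting the two sums in (4.4), we obtain
$$\sum_{i\in I_{1-k}\setminus E_0}|x_i|\le2p(z).$$
Adding the cases $k=0$ and $k=1$ gives $\sum_{i\notin E_0}|x_i|\le4p(z)$ on $\Gamma$. The finitely many coordinate functionals with $i\in E_0\cap\kappa$ are $\Gamma$-dominated by hypothesis. Thus $\|\cdot\|_1$ is $\Gamma$-dominated. □

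We can now state the main result.

**Theorem 4.7.** *For an infinite cardinal $\kappa$, let $\mathrm E(\kappa)$ be the following statement: in every ordered linear space with $\dim Y\le\kappa$ and $Y^{bd}=Y^*$, we have $\epsilon\text{-GE}(K,B)=\epsilon\text{-SE}(K,C)$ for all $K\subseteq Y$ and $\epsilon\in C$. Then:*

(i) *$\mathrm E(\aleph_0)$ holds.*

(ii) *$\mathrm E(\kappa)$ fails for every $\kappa\ge\mathfrak c$.*

(iii) *Under $\mathrm{MA}(\aleph_1)$, $\mathrm E(\kappa)$ fails for every uncountable $\kappa$.*

(iv) *After adding $\lambda$ Cohen reals to a model of $\lambda^{\aleph_0}=\lambda$, $\mathrm E(\kappa)$ holds exactly when $\kappa<\mathfrak c=\lambda$.*

*Consequently, if ZFC is consistent, then $\mathrm E(\aleph_1)$ is independent of $\mathrm{ZFC}+(\mathfrak c>\aleph_1)$. Whenever $\mathrm E(\kappa)$ fails, it fails with $K=C$ for a vectorially closed generating cone $C$.*

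*Proof.* By Theorem 3.5, $\mathrm E(\kappa)$ is equivalent to $\mathrm{UB}(\kappa)$, and the last assertion holds. Statements (i), (ii) and (iii) follow from Theorems 4.1, 4.3 and 4.5. Statement (iv) follows from Theorem 4.6, Lemma 2.5(i) and (ii) above. For the independence, compare (iii) with (iv) for $\lambda=\aleph_2$ over a model of the generalized continuum hypothesis. □

**Corollary 4.8.** *The following form of Krein's theorem is equivalent to $\mathrm{UB}(\kappa)$: in every ordered linear space with $\dim Y\le\kappa$ and $Y^*=C^+-C^+$, the cone $C$ is normal. Hence statements* (i)–(iv) *of Theorem 4.7 and the independence assertion apply to it as well.*

*Proof.* If $f=h_1-h_2$ with $h_1,h_2\in C^+$, then $|f(d)|\le(h_1+h_2)(d+c)$ for $c,d\in C$. So every functional is controlled on $C$, and Theorem 3.5(i) gives normality under $\mathrm{UB}(\kappa)$. The converse is contained in Theorem 3.5(ii). □

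The first example below illustrates Theorem 4.7(i). The second shows that particular cones behave well in every dimension.

**Example 4.9.** Let $Y$ be the space of polynomials in $n\ge1$ variables, and let $C$ be the cone of polynomials that are nonnegative on $\mathbb R^n$. Integration against a Gaussian measure provides a base. An interval $[0,c]$ is a pointwise bounded set of polynomials of degree at most $\deg c$, so $Y^{bd}=Y^*$. Thus $\epsilon\text{-GE}(K,B)=\epsilon\text{-SE}(K,C)$ for every $K$, although no base of $C$ is order bounded.

**Example 4.10.** Let $Y=\mathbb R^{(I)}$ have the coordinatewise order, where $I\neq\emptyset$. Given a seminorm $q$, put $h(x)=\sum_iq(e_i)x_i$. Then $h\in C^+$ and $q\le h$ on $C$. For $d\in Y$ and $c\in C$,
$$q(d)\le q(d+c)+h(c)\le q(d+c)+|h(d+c)|+|h(d)| .$$
So $q$ is controlled wherever $h$ is. The two notions therefore coincide for this cone, whatever the size of $I$.

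## 5 Scalarization

Let $A$ be a nonempty set, $F:A\rightrightarrows Y$ a set-valued map and $F(A)=\bigcup_{x\in A}F(x)$. Consider the problem
$$\text{(VP)}\qquad\text{Min }F(x)\quad\text{subject to}\quad x\in A .$$
Fix $\epsilon\in C$, $\bar x\in A$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is an *ϵ-super efficient element* of (VP) iff $\bar y\in\epsilon\text{-SE}(F(A),C)$.

**Definition 5.1.** A *multiplier* for $f\in Y^*$ at $(\bar x,\bar y)$ is a functional $h\in B^{st}$ such that
$$(f+h)(\bar y)\le(f+h)(y)+(f+h)(\epsilon),\quad\forall y\in F(A).$$

Multipliers for functionals in $Y^{bd}$ appear in [15, Theorems 3.11 and 3.13]. The next proposition is a version of the dual decomposition theorems of [3, 14]. A subset of $Y^*$ is called *bounded* if it is bounded at each point of $Y$.

**Proposition 5.2.** *Let $F(A)$ be convex. Then $(\bar x,\bar y)$ is an ϵ-super efficient element of* (VP) *iff, for every bounded set $\mathcal F\subseteq Y^*$, some bounded subset of $Y^*$ contains a multiplier for each $f\in\mathcal F$.*

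*Proof.* Put $D=\operatorname{cone}(F(A)+\epsilon-\bar y)$, which is a convex cone.

Suppose that $(\bar x,\bar y)$ is ϵ-super efficient and that $\mathcal F\ne\emptyset$ is bounded. Choose $p$ satisfying (2.2) on $D$ for the seminorm $\sup_{f\in\mathcal F}|f+\varphi|$. For $f\in\mathcal F$, define
$$\sigma(y)=\inf\{p(y+d+c)+(f+\varphi)(d)\mid d\in D,\ c\in C\}.$$
Then $-p\le\sigma\le p$, and $\sigma$ is sublinear. By the Hahn–Banach theorem, there is a linear $h'\le\sigma$. We have $|h'|\le p$, $h'(-c)\le0$ for $c\in C$, and $h'(-d)\le(f+\varphi)(d)$ for $d\in D$. Thus $h=\varphi+h'$ is a multiplier for $f$, and $|h|\le|\varphi|+p$.

Conversely, a multiplier $h$ for $f$ satisfies
$$-f(d)\le h(d)\le h(d+c),\quad\forall d\in D,\ \forall c\in C. \tag{5.1}$$
Given a seminorm $q$, choose a bounded family of multipliers $h_f$ for the functionals $f$ with $|f|\le q$. Taking suprema in (5.1) gives (2.2) with $p=\sup_f|h_f|$. Now apply Proposition 3.1. □

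Whether the boundedness requirement can be dropped depends on the dimension. No assumption on $Y^{bd}$ is needed here.

**Theorem 5.3.** *Let $\kappa$ be an infinite cardinal.*

(i) *Suppose that $\mathrm{UB}(\kappa)$ holds and $\dim Y\le\kappa$. If every $f\in Y^*$ has a multiplier at $(\bar x,\bar y)$, then $(\bar x,\bar y)$ is an ϵ-super efficient element of* (VP).

(ii) *Suppose that $\mathrm{UB}(\kappa)$ fails. Then there is a problem* (VP) *with $\dim Y=\kappa$ and $F(A)$ a convex cone such that, for every $\epsilon\in C$, every $f\in Y^*$ has a multiplier at $(0,0)$, but* (VP) *has no ϵ-super efficient element.*

*Thus the existence of multipliers for all $f\in Y^*$ is sufficient for ϵ-super efficiency in countable dimension and insufficient in dimension $\mathfrak c$. If ZFC is consistent, its sufficiency in dimension $\aleph_1$ is independent of ZFC.*

*Proof.* (i) Inequality (5.1) does not require convexity. Applied to $f$ and $-f$, it shows that every $f\in Y^*$ is controlled on $F(A)+\epsilon-\bar y$. The conclusion follows from Theorem 3.5(i) and Proposition 3.1.

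(ii) Take the space of Theorem 3.5(ii), with $A=C$ and $F(x)=\{x\}$. There is no ϵ-super efficient element. If $f=h_1-h_2$ with $h_1,h_2\in C^+$, then $h=h_2+\varphi$ belongs to $B^{st}$ and $f+h\in C^+$. So $h$ is a multiplier for $f$ at $(0,0)$.

The last assertions follow from Theorems 4.1, 4.3, 4.5 and 4.6. □

## 6 Conclusions

For cones with a base, ϵ-strong and ϵ-super efficiency can agree on all sets only when every linear functional is order bounded. This condition is sufficient in countable dimension and insufficient in dimension $\mathfrak c$, and ZFC, if consistent, does not decide its sufficiency in dimension $\aleph_1$. The same principle $\mathrm{UB}(\kappa)$ governs Krein's normality criterion for the finest locally convex topology and the sufficiency of linear scalarization for ϵ-super efficiency.

The least cardinal at which this principle fails lies between $\aleph_1$ and $\mathfrak c$, and both extreme values are consistent with $\mathfrak c>\aleph_1$. We have not found a combinatorial description of this cardinal. In particular, we do not know whether it can exceed the least number of meagre sets that cover the real line.
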